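# Achieving Arbitrary Accuracy in Polynomial Time in Average-Reward Restless Bandits with Heterogeneous Noisy Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-reward restless bandits in which all $N$ arms may be different. Rewards and transitions carry independent noise, which may be arbitrarily weak but is fixed as $N$ grows. We show that this problem has a fully polynomial-time approximation scheme: a *nested-rollout policy* comes within $\varepsilon$ of the true optimum in time polynomial in $N$, $1/\varepsilon$ and the number of states per arm. In particular, a gap of $O(N^{-k})$ is attainable in polynomial time for every $k$, whereas the best previous guarantee for heterogeneous arms is $O(1/\sqrt N)$. No non-degeneracy, local stability or global attractor condition is needed. The base level of the scheme is an index policy with gap $O(\log^2N/N^2)$. We also prove that the usual relaxation exceeds the optimum by $\Theta(1/N)$, so none of these guarantees could be certified against it.

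## 1 Introduction

In a restless bandit (RB) [21], a controller runs $N$ Markov decision processes, called arms, and activates a fixed fraction of them at each step. Optimal control is PSPACE-hard [16]. Research has therefore concentrated on efficient policies whose *optimality gap*, the loss in long-run reward per arm, decays quickly with $N$.

For identical arms the decay can be exponential. Gast, Gaujal and Yan [6] proved this under a global attractor assumption. Hong, Xie, Chen and Wang [8] replaced that assumption by local stability. They also showed that on a large class of locally unstable instances, every policy falls $\Omega(1/\sqrt N)$ short of the linear programming (LP) relaxation.

Their paper leaves two questions open. The first is how close an efficient policy can come to the *true* optimum when the relaxation is loose. The second is whether the $1/\sqrt N$ rate can be beaten for *heterogeneous* arms. Heterogeneity changes the nature of the problem. For a fixed single-arm state space, dynamic programming has polynomially many states when the arms are identical, and exponentially many when they are distinct.

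### Our contributions

We answer both questions for noisy arms. At each step the activation reward of every arm receives an independent observed shock, as in dynamic discrete choice models [18]. The transition distributions of each arm are mutually comparable.

**Theorem (Informal version of Theorem 1).** *At any fixed positive noise level, heterogeneous average-reward RBs admit a policy with optimality gap at most $\varepsilon$ whose running time per step is polynomial in the instance size and $1/\varepsilon$.*

The scheme rests on a structural fact about the exact $N$-armed value function.

**Theorem (Informal version of Theorem 2).** *The effect of any one arm on the optimal value function equals its effect on the fluid value function, up to $O(\log N/N)$.*

It follows that a fluid index gets all but $O(\log N)$ arms exactly right with high probability. The remaining arms can be enumerated, and the alternatives compared by simulation. Nesting these simulations squares the error at each level.

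Three arguments drive the analysis. A correlation inequality shows that the arms near the optimal activation threshold are no more concentrated than a sparse random set. A leave-one-out argument shows that each arm's error in the value function contracts, up to a common error in prices. That common error is then controlled by proving that the $N$-armed chain mixes in $O(\log N)$ steps.

### Other related work

For heterogeneous average-reward problems, Zhang, Hong and Wang [25] prove an $O(1/\sqrt N)$ gap, and Narasimha and Gast [15] prove a comparable bound for model predictive control. Hong et al. [9] obtain $O(1/N)$ for identical arms under several constraints. For a fixed finite horizon, gaps down to $O(1/N)$ are known under non-degeneracy [3, 24]. Yan, Wang and Ying [22] obtain $\tilde O(1/N)$ against the true optimum for identical degenerate arms. These papers do not need our noise assumptions.

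Our base policy re-solves a fluid problem, as in [15]. Rollouts and their iteration are classical [2, 23], as are the view of policy iteration as Newton's method [17] and the fast rates that come from margin conditions [5]. We also use the isolation argument of smoothed analysis [1], Harris's inequality [7], the weighted-norm device of Combes and Thomas [4], an overlap bound in the style of [11, 13], and reverse hypercontractivity [14]. The leave-one-out step is in the spirit of the cavity method [12].

### Paper organization

Section 2 gives the model, Section 3 the policy and Section 4 the results. Sections 5 and 6 contain the proofs, and Section 7 concludes. Appendix A proves three auxiliary lemmas.

## 2 Problem setup

Arm $i\in[N]$ has a state space $\mathbb S_i$ of size at most $S$, a kernel $P_i(s,b,\cdot)$ and rewards $|r_i(s,b)|\le1$, where $b\in\{0,1\}$. The budget is an integer $B=\alpha N$ with $\alpha\in(0,1)$. The feasible actions are $\mathcal A=\{a\in\{0,1\}^N:\sum_ia_i=B\}$.

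At time $t$ the controller observes the state vector $X_t$ and a shock vector $\xi_t\in\mathbb R^N$. It chooses $A_t\in\mathcal A$ and receives $r(X_t,A_t)+\xi_t\cdot A_t$, where $r(x,a)=\sum_ir_i(x_i,a_i)$. The arms then move independently. This is an RB in which an arm's state includes its current shock.

**Assumption 1 (Reward noise).** The shocks are i.i.d. across arms and times, and logistic with scale $\sigma>0$. Their distribution function is $\psi'$, where $\psi(u)=\mathbb E(u+\xi)^+=\sigma\log(1+e^{u/\sigma})$.

**Assumption 2 (Transition noise).** There are $p\in(0,1)$ and positive distributions $\nu_i$ such that $p\nu_i\le P_i(s,b,\cdot)\le\nu_i/p$ for all $i,s,b$.

Assumption 2 holds, for example, if all transition probabilities are at least $p$. Let $R(\pi)$ be the long-run average reward per arm of a policy $\pi$, and let $R^*$ be its optimal value.

**Additional notation.** We identify a state vector $x$ with a product of point masses. The law of the next state is the product distribution $y(x,a)=(P_i(x_i,a_i,\cdot))_i$. For a function $f$ of the state vector:

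- $Pf(x,a)$ is its mean under $y(x,a)$;
- $\operatorname{sp}(f)=\max f-\min f$;
- $\iota(f)$ is the largest change in $f$ caused by changing one arm's state;
- $\beta(f)$ is its largest standard deviation under any $y(x,a)$.

We have $\beta(f)\le\operatorname{sp}(f)$, and $\beta(f)\le\sqrt N\iota(f)$ by the Efron–Stein inequality. We write $\rho=1-p$. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_\gamma^2=\sum_t\gamma^{2t}v_t^2$. The positive constants $C,c,N_0$ depend only on $(p,\sigma,\alpha)$, and $C,c$ may change from line to line.

The Bellman operator is
$$\mathcal Bh(x)=\mathbb E\max_{a\in\mathcal A}\,[\xi\cdot a+r(x,a)+Ph(x,a)].$$
By Assumption 2, it contracts spans by the factor $1-p^N$. Hence there is a bias function $h^*$ with $\mathcal Bh^*=NR^*+h^*$, and $h_n=\mathcal B^n0$ converges to $h^*$ up to additive constants.

Running times count real arithmetic operations, including $\exp$, $\log$ and uniform sampling.

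## 3 Nested-Rollout Policy

### 3.1 Fluid relaxation

Fix a horizon $n$ and activation prices $\lambda=(\lambda_0,\dots,\lambda_{n-1})$. Set $V_{i,n}=0$ and define
$$Q_{i,t}(s,b;\lambda)=r_i(s,b)-\lambda_tb+P_i(s,b,\cdot)V_{i,t+1}(\lambda),$$
$$\Delta_{i,t}=Q_{i,t}(\cdot,1)-Q_{i,t}(\cdot,0),\qquad V_{i,t}=Q_{i,t}(\cdot,0)+\psi(\Delta_{i,t}).$$
Under the *plan* at prices $\lambda$, each arm independently activates when $\Delta_{i,t}+\xi>0$. For a product distribution $y$, let
$$D_n(\lambda;y)=\sum_iy_iV_{i,0}(\lambda)+B\sum_t\lambda_t,\qquad H_n(y)=\min_\lambda D_n(\lambda;y).$$
The derivative $\partial_tD_n$ equals $B$ minus the plan's expected number of activations at time $t$. Write $\lambda^n(y)$ for the minimizer, and $\mu_t^{n,y}$ for the product law at time $t$ of its plan started from $y$.

The *index* of arm $j$ at a tentative action $a$ is $\xi_j+w_j^n(x,a)$, where
$$w_j^n(x,a)=r_j(x_j,1)-r_j(x_j,0)+\big(P_j(x_j,1,\cdot)-P_j(x_j,0,\cdot)\big)V_{j,0}\big(\lambda^n(y(x,a))\big).$$

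**Definition 1.** An action $a\in\mathcal A$ is *$(n,u)$-consistent* with threshold $\theta$ if
$$(2a_j-1)\big(\xi_j+w^n_j(x,a)-\theta\big)\ge-u\quad\text{for all }j.$$

With $\hat\lambda=(\theta,\lambda^n(y(x,a)))\in\mathbb R^{n+1}$, we have $w_j^n-\theta=\Delta_{j,0}(x_j;\hat\lambda)$.

### 3.2 Overview of the policy

The policy first finds an action that is consistent with its own indices. It then reconsiders the few arms nearest the threshold by simulation.

Let $L=\lceil2\log_\gamma N\rceil$, with $\gamma>1$ from Lemma 1. Let $C_0,C_1,C_2$ be sufficiently large constants, chosen in that order, and put $u_0=C_0\log N/N$.

The policy computes $\xi_j+w_j^L(x,a)$ deterministically to within $1/N$. By Appendix A, $D_L$ has bounded condition number on a cube containing its minimizer, so $O(\log N)$ projected gradient steps suffice. We call $a$ *admissible* if the largest computed passive index exceeds the smallest computed active index by at most $3u_0$. For large $N$, every $(L,u_0)$-consistent action is admissible, and every admissible action is $(L,2u_0)$-consistent.

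### 3.3 Subroutine 1: Index Search

1. Activate the $B$ arms with the largest shocks.
2. While the action is not admissible, swap the lowest-index active arm with the highest-index passive arm and recompute the indices.

### 3.4 Subroutine 2: Marginal Rollout

The inputs are a policy $\pi$ and a target $\eta\le1/N$.

1. Compute $a^0$ by Index Search.
2. Let $m=\lceil C_1\log(1/\eta)\rceil$. The *window* consists of the $m$ lowest-index active arms and the $m$ highest-index passive arms of $a^0$, or all of them if there are fewer.
3. List the admissible actions that agree with $a^0$ outside the window.
4. For each listed $a$, simulate $\lceil\eta^{-C_2}\rceil$ independent runs that apply $a$ and then follow $\pi$ for $mL$ steps. Let $\hat v(a)$ be the average total reward over those $mL$ steps.
5. Return the listed action that maximizes $\xi\cdot a+r(x,a)+\hat v(a)$.

### 3.5 Constructing the Nested-Rollout Policy

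The policy $\pi_0$ is Index Search. For $k\ge1$, the policy $\pi_k$ is Marginal Rollout with inputs $\pi_{k-1}$ and
$$\eta_k=N^{-1.1-2^k/10}.$$
Each $\pi_k$ is stationary, takes only admissible actions and needs no preprocessing.

## 4 Main results

Assumptions 1 and 2 are in force throughout.

### 4.1 Optimality guarantee on the Nested-Rollout Policy

**Theorem 1.** *For $N\ge N_0$ and every initial state,*
$$R^*-R(\pi_0)\le\frac{C\log^2N}{N^2},\qquad R^*-R(\pi_k)\le\frac{\eta_k}{N}\quad(k\ge1),$$
*and $\pi_k$ uses at most $S^2N^{C2^k}$ operations per step. For every $N$ and every $\varepsilon\in(0,1/2)$, a policy with optimality gap at most $\varepsilon$ can be run with $(NS/\varepsilon)^C$ operations per step.*

The main ingredient is the following comparison.

**Theorem 2.** *For $N\ge N_0$, we have $\iota(h_n-H_n)\le C\log N/N$ for all $n$, and*
$$\iota(h^*-H_L)\le C\log N/N.$$

### 4.2 Discussion on the relaxation and the assumptions

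Let $g_i(\lambda)$ be the optimal gain of arm $i$ under a constant activation price $\lambda\in\mathbb R$. Whittle's bound, the dual form of the LP relaxation, is
$$R^{\rm rel}=\frac1N\min_\lambda\Big[\sum_ig_i(\lambda)+B\lambda\Big].$$

**Theorem 3.** *For $N\ge N_0$, we have $c/N\le R^{\rm rel}-R^*\le C/N$.*

The locally unstable example in [8] has positive transition probabilities, so it satisfies Assumption 2. Without shocks, its relaxation gap is $\Omega(1/\sqrt N)$. Theorem 3 shows that shocks of any fixed size reduce this gap to $\Theta(1/N)$ and no further.

The exponent in Theorem 1 depends on $(p,\sigma,\alpha)$, and we make no claim for $\sigma=0$. An exponentially small gap would still take exponential time under this scheme.

## 5 Analysis of the Nested-Rollout Policy (Proofs of Theorems 1 and 2)

### 5.1 Framework

We assume $N\ge N_0$ unless stated otherwise. An event is *rare* if its probability is $O(N^{-k})$ for every $k$, uniformly over instances, states and horizons. We discard rare events only for variables bounded by a polynomial in $N$ and $\max_j|\xi_j|$. This changes their expectations by $O(N^{-10})$.

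Fix a state $x$, a horizon $n$ and a function $h=H_n+e$ with $\iota(e)\le\log^2N/N$. Put $\bar u=1/N+\iota(e)$. We study the one-step problem
$$\max_{a\in\mathcal A}F(a),\qquad F(a)=\xi\cdot a+r(x,a)+Ph(x,a).\tag{1}$$
Its maximizer $a^*$ is almost surely unique. Let $J(a)=\{j:a_j\ne a_j^*\}$, and define
$$d_j(a)=Pe(x,a^{j\to1})-Pe(x,a^{j\to0}),\qquad c_j(a)=w_j^n(x,a)+d_j(a),$$
where $a^{j\to b}$ is $a$ with coordinate $j$ set to $b$.

Let $\theta^*$ be the midpoint between the smallest active value and the largest passive value of $\xi_j+c_j(a^*)$. The *margins* are
$$z_j=(2a_j^*-1)\big(\xi_j+c_j(a^*)-\theta^*\big).$$
Their minimum $z_{\min}$ is attained by both an active and a passive arm. Finally, set
$$M(u)=\{j:z_j\le u\},\qquad M^*=M(N^{-0.9}),\qquad G=\min_{a\ne a^*}\frac{F(a^*)-F(a)}{|J(a)|}.$$

### 5.2 Statement of supporting lemmas

The first three lemmas are proved in Appendix A.

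**Lemma 1 (Fluid relaxation).** *There is $\gamma\in(1,1/\rho)$ such that the following hold for all $n$ and all product distributions $y,y'$.*

*(a) For every $\lambda$, $\operatorname{sp}(V_{i,t})\le C$ and $|\Delta_{i,t}+\lambda_t|\le C$. If $\partial=\partial_{t_1}\cdots\partial_{t_k}$ with $1\le k\le3$ and $t\le t_1\le\dots\le t_k$, then*
$$\operatorname{sp}(\partial V_{i,t})+\|\partial\Delta_{i,t}\|_\infty\le C\rho^{t_k-t},\qquad\|\partial V_{i,t}\|_\infty\le C\rho^{t_k-t_1}.$$

*(b) The functions $V_{i,t}$ and $D_n$ are convex in $\lambda$. The minimizer $\lambda^n(y)$ is unique and lies in a fixed cube $[-C,C]^n$. For $\lambda'$ in this cube,*
$$\|\lambda'-\lambda^n(y)\|_\gamma\le\tfrac CN\|\nabla D_n(\lambda';y)\|_\gamma.$$

*(c) Every square-integrable random vector $\delta$ satisfies*
$$\|\mathbb E\delta\|\le\tfrac CN\|\mathbb E\nabla D_n(\lambda^n(y)+\delta;y)\|+C\,\mathbb E\|\delta\|^2.$$

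*(d) If $y$ and $y'$ differ in $k$ arms, then*
$$\|\lambda^n(y')-\lambda^n(y)\|_\gamma\le\frac{Ck}N,\qquad\sum_i\|\mu_{t,i}^{n,y'}-\mu_{t,i}^{n,y}\|_1\le Ck\gamma^{-t},$$
$$-\frac{Ck^2}N\le H_n(y')-H_n(y)-\sum_i(y_i'-y_i)V_{i,0}(\lambda^n(y))\le0.$$

*(e) For $n\ge L$, $\operatorname{sp}\big(V_{i,0}(\lambda^n(y))-V_{i,0}(\lambda^L(y))\big)\le C/N^2$.*

**Lemma 2 (Linearization).** *If $X\sim y$, then $\mathbb E\|\lambda^n(X)-\lambda^n(y)\|_\gamma^2\le C/N$. Let $U=r+PH_n$ and*
$$q_j(s,b)=r_j(s,b)+P_j(s,b,\cdot)V_{j,0}\big(\lambda^n(y(x,a))\big).$$
*If $(x',a')$ differs from $(x,a)$ in $k$ arms, then*
$$-\frac{Ck^2}N\le U(x',a')-U(x,a)-\sum_j\big[q_j(x_j',a_j')-q_j(x_j,a_j)\big]\le\frac{Ck}N.$$

**Lemma 3 (Smoothing by transitions).** *Fix $f$, $(x,a)$ and $(x',a')$. There are coefficients $(d_W)_{W\subseteq[N]}$ with the following property. For every $J$, the value of $Pf$ at the pair that equals $(x',a')$ on $J$ and $(x,a)$ elsewhere is $\sum_{W\subseteq J}d_W$.*

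*These coefficients satisfy $\sum_j|d_{\{j\}}|\le C\sqrt N\beta(f)$. If $M'$ contains each arm independently with probability $O(N^{-0.9})$, then for every arm $i$,*
$$\mathbb E\sum_{\emptyset\ne W\subseteq M'}|d_W|\le CN^{-0.4}\beta(f),\qquad\mathbb E\sum_{W\subseteq M'\cup\{i\},\,|W|\ge2}|d_W|\le CN^{-0.3}\iota(f).$$

Apply Lemmas 2 and 3 at $(x,a^*)$ with $f=e$ and $(x',a')=(x,\mathbf 1-a^*)$. For $a\in\mathcal A$, the set $J=J(a)$ contains equally many active and passive arms, so $\theta^*$ cancels. Therefore
$$F(a)-F(a^*)=-\sum_{j\in J}z_j+\mathrm{rem}+\sum_{W\subseteq J,\,|W|\ge2}d_W,\qquad-\frac{C|J|^2}N\le\mathrm{rem}\le\frac{C|J|}N.\tag{2}$$
The last sum has absolute value at most $2\iota(e)|J|$. Applying (2) to a swap of two arms attaining $z_{\min}$, and to the action attaining $G$, gives
$$-C\bar u\le z_{\min}\le G+C\bar u.\tag{3}$$
In particular, $a^*$ is $(n,C\bar u)$-consistent with threshold $\theta^*$.

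**Lemma 4 (Marginal arms are spread out).** *In the setting of Section 5.1:*

*(a) $\mathbb EG\le C/N$.*

*(b) Let $\Xi_a$, $a\in\mathcal A$, be nonnegative nondecreasing set functions, and let $u,v\ge0$. Then*
$$\mathbb E\big[\Xi_{a^*}(M(u));\,z_{\min}\ge-v\big]\le CN(\bar u+v)\max_a\mathbb E\,\Xi_a(M'),$$
*where $M'$ contains each arm independently with probability $\min\{1,(u+v+2/N)/\sigma\}$. In particular,*
$$\mathbb E\big[e^{|M(u)|};\,z_{\min}\ge-v\big]\le CN(\bar u+v)e^{CN(u+v)}.\tag{4}$$

*(c) Let $\ell=\log^3N/N$. Outside a rare event, $G\le\log^2N/N$, $|M(\ell)|\le\log^4N$, and every set $J$ with $\sum_Jz_j\le\ell(|J|+1)$ is contained in $M^*$.*

By (3), the restriction on $z_{\min}$ in (b) disappears when $v=C\bar u$.

**Lemma 5 (Price concentration).** *Let $a$ be $(n,N^{-1/2})$-consistent with threshold $\theta$, where both may depend on $\xi$. Put*
$$\lambda=\lambda^{n+1}(x),\qquad\delta=\big(\theta,\lambda^n(y(x,a))\big)-\lambda.$$
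*Let $k$ be the number of arms on which $a$ differs from the plan's action $a_j^\circ=\mathbf 1\{\Delta_{j,0}(x_j;\lambda)+\xi_j>0\}$. Then $\mathbb Ek^2\le CN$ and $\mathbb E\|\delta\|_\gamma^2\le C/N$.*

**Lemma 6 (Contraction of one-arm errors).** *If $\iota(e)\le\log^2N/N$, then*
$$\iota\big(\mathcal B(H_n+e)-H_{n+1}\big)\le\Big(1-\frac p2\Big)\iota(e)+\frac CN+\frac{C\beta(e)}{\sqrt N}.$$

**Lemma 7 (Coupling and mixing).** *Let $T\le n$. Suppose that $A_t$ is $(n-t-1,N^{-1/2})$-consistent for every $t<T$.*

*(a) For $X_0=x$ and $t\le T$, we have $|\mathbb Ef(X_t)-\mu_t^{n,x}f|\le C\sqrt N\iota(f)$.*

*(b) If $T=L$, the laws of $X_L$ from any two initial states are at total variation distance at most $1-c$.*

### 5.3 Structure of the value function (Proof of Theorem 2)

Let $e_n=h_n-H_n$ and $f_n=\mathcal BH_{n-1}-H_n$. Lemma 6 with $e=0$ gives $\iota(f_n)\le C/N$. Define
$$\bar e_n(x)=\sum_{t<\min(n,L)}\mu_t^{n,x}f_{n-t}.$$
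Lemma 1(d) gives $\iota(\bar e_n)\le C/N$.

We argue by induction from $e_0=0$. Suppose $\iota(e_m)\le\log^2N/N$ for all $m\le n$. For such $m$, the optimal $m$-step policy satisfies the hypothesis of Lemma 7, by (3).

Consider its first action, which maximizes (1) with $h=h_{m-1}$. By Lemma 2, this action falls short of maximizing $\xi\cdot a+r+PH_{m-1}$ by at most $\sum_j(C\bar u-z_j)^+$. By (3) and Lemma 4(c), the expected shortfall is $O(\log^6N/N)$. Hence
$$e_m(x)=f_m(x)+\mathbb E_x\,e_{m-1}(X_1)+O(N^{-1/2}).$$
Iterating and applying Lemma 7(a), we obtain
$$e_m(x)=\bar e_m(x)+\mathbf 1\{m>L\}\,\mathbb E_x\,e_{m-L}(X_L)+O(L/\sqrt N).$$

For $m>L$, Lemmas 7(a) and 1(d) show that $\mathbb E_x\bar e_{m-L}(X_L)$ has span $O(N^{-1/2})$. Lemma 7(b) therefore gives
$$\operatorname{sp}(e_m-\bar e_m)\le(1-c)\operatorname{sp}(e_{m-L}-\bar e_{m-L})+CL/\sqrt N.$$
It follows that, for all $m\le n$,
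$$\beta(e_m)\le\sqrt N\iota(\bar e_m)+\operatorname{sp}(e_m-\bar e_m)\le CL/\sqrt N.$$
Lemma 6 now yields $\iota(e_{m+1})\le(1-p/2)\iota(e_m)+C\log N/N$ for $m\le n$. Thus $\iota(e_{n+1})\le C\log N/N$, with $C$ independent of $n$. This is at most $\log^2N/N$, which closes the induction.

Finally, Lemma 1(d,e) gives $\iota(H_n-H_L)\le C/N$ for $n\ge L$. Letting $n\to\infty$ proves the bound for $h^*$. ∎

### 5.4 Warm-up: an $O(\log^2N/N^2)$ optimality gap

In this subsection and the next, we take $h=h^*$ and $n=L$ in (1). Theorem 2 gives $\bar u=O(\log N/N)$. We choose $C_0$ so that $\bar u\le u_0$ and $a^*$ is always $(L,u_0)$-consistent, hence admissible.

For a stationary policy $\pi$, let $r^\pi$ be its expected one-step reward and $P^\pi$ its kernel. Define $\operatorname{loss}^\pi(x)=\mathbb E[F(a^*)-F(A)]$, where $A$ is its action at $x$. The Bellman equation gives
$$r^\pi=NR^*+h^*-P^\pi h^*-\operatorname{loss}^\pi.\tag{5}$$
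Consequently $R^*-R(\pi)\le\|\operatorname{loss}^\pi\|_\infty/N$.

Let $a$ be admissible and put $J=J(a)$. Lemma 2 with base point $(x,a)$, the consistency of $a$ and Theorem 2 give the first inequality below. The second then follows from (2):
$$F(a^*)-F(a)\le Cu_0|J|,\qquad\sum_{j\in J}z_j\le Cu_0|J|.\tag{6}$$
All margins are at least $-Cu_0$, so at least half of those in $J$ are $O(u_0)$. Thus
$$|J|\le2|M(Cu_0)|.\tag{7}$$
By (4) and Jensen's inequality, $\mathbb E|M(Cu_0)|\le C\log N$. Therefore
$$\operatorname{loss}^{\pi_0}\le\eta_0:=C\log^2N/N,$$
which proves the first bound in Theorem 1.

Index Search makes $O(N^2)$ swaps. Indeed, by Lemma 1(d), each swap increases $\xi\cdot a+r(x,a)+H_L(y(x,a))$ by at least $3u_0-C/N\ge1/N$. The term $\xi\cdot a$ starts at its maximum, and the remaining terms have span $O(N)$.

### 5.5 Arbitrary accuracy (Proof of Theorem 1)

Fix $k\ge1$ and suppose $\operatorname{loss}^{\pi_{k-1}}\le\eta_{k-1}$. Write $\pi=\pi_{k-1}$ and $\eta=\eta_k$. We show that $\operatorname{loss}^{\pi_k}\le\eta$.

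**The list contains $a^*$.** Let $\omega=\log(1/\eta)\ge\log N$. By (4), for every constant $C'$ there is $C''$ such that
$$\mathbb P\big(|M(C'\omega/N)|>C''\omega\big)\le\eta^2/2.\tag{8}$$
By (7) and (8), $|J(a^0)|\le C\omega$ except with probability $\eta^2/2$. In that case, Lemma 1(a,d) shows that every computed index at $a^0$ is within $C\omega/N$ of $\xi_j+c_j(a^*)$.

Take $j\in J(a^0)$ that is active in $a^0$. By (3), $\xi_j+c_j(a^*)\le\theta^*+Cu_0$. So every arm that is active in $a^0$ and has no larger index than $j$ belongs to $J(a^0)\cup M(C\omega/N)$. Passive arms are symmetric. A second use of (8) places $J(a^0)$ inside the window when $C_1$ is large. Hence $a^*$ is listed with probability at least $1-\eta^2$.

**The rollouts estimate $Ph^*$.** Let $T=mL$. Summing (5) gives $\mathbb E\hat v(a)=TNR^*+P(h^*+f)(x,a)$, where
$$f=-(P^\pi)^Th^*-\sum_{t<T}(P^\pi)^t\operatorname{loss}^\pi.$$
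By Lemma 1(e), admissible actions are $(n,N^{-1/2})$-consistent for all $n\ge L$. So Lemma 7(b), with horizon $2L$, shows that $(P^\pi)^L$ contracts spans by $1-c$. Since $\operatorname{sp}(h^*)\le CN$,
$$\operatorname{sp}(f)\le CN(1-c)^m+CL\eta_{k-1}\le CL\eta_{k-1}.$$

Each run has variance $O(N^2T^2)$, and at most $4^m$ actions are listed. For large $C_2$, Chebyshev's inequality and a union bound show that all estimates are within $\eta/8$ of their means with probability at least $1-\eta^2$.

Call the outcome *good* if this holds and $a^*$ is listed. By (6), the other outcomes contribute at most $C\eta^2\log N\le\eta/4$ to the loss. On a good outcome, the returned action $A$ satisfies
$$F(a^*)-F(A)\le Pf(x,A)-Pf(x,a^*)+\eta/4.\tag{9}$$

**The first level.** By (6) and Lemma 4(c), $J(A)\subseteq M^*$ outside a rare event. Expand $Pf$ at $(x,a^*)$ by Lemma 3, and apply Lemma 4(b) to the sum of $|d_W|$ over nonempty $W\subseteq M^*$. With (9), this gives
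$$\operatorname{loss}^{\pi_1}\le C\log N\cdot N^{-0.4}L\eta_0+\eta_1/2+O(N^{-10})\le N^{-1.3}=\eta_1.$$

**Later levels.** For $k\ge2$, the right side of (9) is at most $d=CL\eta_{k-1}$. Let $K_j(b)$ be the maximum of $F(a)-\xi_jb$ subject to $a_j=b$. It does not depend on $\xi_j$.

If some $a\ne a^*$ has $F(a^*)-F(a)\le d$, then $|K_j(1)+\xi_j-K_j(0)|\le d$ for some $j$. This event has probability at most $Nd/(2\sigma)$. Since $\eta_k=N^{1.1}\eta_{k-1}^2$,
$$\operatorname{loss}^{\pi_k}\le CNL^2\eta_{k-1}^2+\eta_k/2\le\eta_k.$$

**Running time.** A call to $\pi_0$ costs $S^2N^C$. A call to $\pi_k$ costs at most $\eta_k^{-C}$ times the bound for $\pi_{k-1}$. The exponents form a geometric sum, so the total is $S^2N^{C2^k}$.

Choose the least $k\ge1$ with $\eta_k\le\varepsilon$. Then $N^{2^k/10}\le\max\{N,\varepsilon^{-2}\}$, and the cost is at most $S^2(N/\varepsilon)^C$.

For $N<N_0$, use value iteration on the at most $S^{N_0}$ joint states. It needs $O(\log(1/\varepsilon))$ iterations. Each expectation is that of a Lipschitz function of fewer than $N_0$ shocks, so a grid of size $\varepsilon^{-C}$ evaluates it accurately enough. The greedy policy then has gap at most $\varepsilon$. ∎

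It remains to prove Lemmas 4–7.

### 5.6 Proof of Lemma 4

**(a)** Choose $t_0$ with $\psi'(t_0)=(1-\alpha)/2$. Let $\Omega_a$ be the set of shock vectors for which $a$ is optimal and some passive arm of $a$ has shock at least $t_0$. By Hoeffding's inequality, these sets together have probability at least $1-e^{-cN}$.

Changing one action changes $r+Ph$ by $O(1)$. Optimality against swaps therefore forces every active shock to be at least $-C$ on $\Omega_a$. Raising an active shock preserves membership in $\Omega_a$. So each nonempty section of $\Omega_a$ in an active coordinate is a half-line $[u,\infty)$ with $u\ge-C$. For such $u$, the logistic law satisfies
$$\mathbb P(\xi_j\ge u+g)\le e^{-cg}\,\mathbb P(\xi_j\ge u).$$
Translating the $B$ active coordinates one at a time gives $\mathbb P(\Omega_a+ga)\le e^{-cBg}\,\mathbb P(\Omega_a)$.

If $\xi\in\Omega_a$ and $G>g$, then $\xi-ga\in\Omega_a$. Summing over $a$ yields
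$$\mathbb P(G>g)\le e^{-cNg}+e^{-cN}.$$
This proves (a), and also the bound on $G$ in (c).

**(b)** For $a\in\mathcal A$ and $\theta\in\mathbb Z/N$, let
$$m_j=(2a_j-1)(\xi_j+c_j(a)-\theta)+v+1/N,\qquad\mathcal E_{a,\theta}=\{a^*=a,\ m_j\ge0\text{ for all }j\}.$$
Suppose $z_{\min}\ge-v$, and let $\theta$ be the grid point nearest $\theta^*$. Then $\mathcal E_{a^*,\theta}$ occurs, and $M(u)$ is contained in $M_{a^*,\theta}$, where
$$M_{a,\theta}=\{j:m_j\le u+v+2/N\}.$$

Fix $(a,\theta)$ and condition on all $m_j$ being nonnegative. The $m_j$ are then independent. The logistic hazard rate is at most $1/\sigma$ in both directions, so $\mathbb P(m_j\le t)\le t/\sigma$. The event $\{a^*=a\}$ is increasing in $(m_j)$, while $\Xi_a(M_{a,\theta})$ is decreasing. Harris's inequality [7] states that an increasing and a decreasing function of independent variables are negatively correlated. Therefore
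$$\mathbb E[\Xi_a(M_{a,\theta});\mathcal E_{a,\theta}]\le\mathbb P(\mathcal E_{a,\theta})\,\mathbb E\,\Xi_a(M').$$
The sum $\sum_{a,\theta}\mathbb P(\mathcal E_{a,\theta})$ is the expected number of grid points within $z_{\min}+v+1/N$ of $\theta^*$. By (3) and (a), it is at most $CN(\bar u+v)$.

**(c)** By (4), the event $|M(\ell)|>\log^4N$ is rare. Suppose $\sum_Jz_j\le\ell(|J|+1)$ and $i\in J$. Since $z_{\min}\ge-\ell$, outside that event we have
$$z_i\le2\ell+\sum_j(\ell-z_j)^+\le2\ell(1+|M(\ell)|)\le N^{-0.9}.\qquad∎$$

### 5.7 Proof of Lemma 5

Abbreviate $\Delta_j(\cdot)=\Delta_{j,0}(x_j;\cdot)$, and put $m_j=|\Delta_j(\lambda)+\xi_j|$.

Consistency places $\theta$ within $O(1)$ of the interval between the $B$th and $(B+1)$st largest shocks. Hence $|\delta_0|\le C$ outside a rare event. Chernoff bounds at dyadic scales show that, outside a rare event,
$$\#\{j:m_j\le v\}\le CNv\quad\text{for all }v\ge N^{-1/2}.\tag{10}$$
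They also give $\#\{j:a_j^\circ=b,\ m_j\le v\}\ge cNv$ for both values of $b$ and all $v\in[N^{-1/2},C]$. By (10), any $k\ge C\sqrt N$ of the $m_j$ sum to at least $ck^2/N$.

For $a'\in\{0,1\}^N$, define the convex function
$$D^{a'}(\lambda')=\sum_jQ_{j,0}(x_j,a_j';\lambda')+B\sum_t\lambda_t'.$$
Since $a$ is feasible, $D^a(\lambda')=r(x,a)+D_n(\lambda'_{1:n};y(x,a))$. Thus $\hat\lambda=\lambda+\delta$ minimizes $D^a$. Since $\nabla D_{n+1}(\lambda;x)=0$,
$$Z:=\nabla D^{a^\circ}(\lambda)=\sum_j(a_j^\circ-\mathbb Ea_j^\circ)\nabla\Delta_j(\lambda),\qquad\mathbb E\|Z\|_\gamma^2\le CN.$$

We have $\|\nabla D^a(\lambda)-Z\|_\gamma\le Ck$, so Lemma 1(b) gives $\|\delta_{1:n}\|_\gamma\le C(\|Z\|_\gamma+k)/N$.

If $\delta_0>0$, every arm with $a_j^\circ=1$ and $m_j<\delta_0-C\|\delta_{1:n}\|-N^{-1/2}$ must be passive in $a$. The case $\delta_0<0$ is symmetric. The lower counting bound therefore gives
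$$\|\delta\|_\gamma\le C(\|Z\|_\gamma+k+\sqrt N)/N.\tag{11}$$

The quantity $D^{a^\circ}-D^a+\xi\cdot(a^\circ-a)$ equals $\sum_{j:a_j\ne a_j^\circ}m_j$ at $\lambda$. By consistency, it is at most $k/\sqrt N$ at $\hat\lambda$. Using $D^a(\hat\lambda)\le D^a(\lambda)$ and the convexity of $D^{a^\circ}$, we get
$$\sum_{j:a_j\ne a_j^\circ}m_j\le k/\sqrt N+\|Z\|\,\|\delta\|.$$
The left side is at least $ck^2/N$ unless $k\le C\sqrt N$. Together with (11), this gives $k\le C(\|Z\|_\gamma+\sqrt N)$. Both claims follow. ∎

### 5.8 Proof of Lemma 6

Use the notation of Section 5.1, and put $\hat\lambda=(\theta^*,\lambda^n(y(x,a^*)))$. By (3), Lemma 5 applies to $a^*$. We keep the notation $\lambda,\delta,a^\circ,k,\Delta_j$ from its proof.

**Step 1: The problem faced by one arm.** Fix an arm $i$, a state $s$ and an action $b$. Let $x^s$ be $x$ with $x_i$ replaced by $s$, and define
$$K_i(s,b)=\max_{a\in\mathcal A:\,a_i=b}\big[\xi\cdot a-\xi_ib+r(x^s,a)+Ph(x^s,a)\big].$$
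This does not depend on $\xi_i$. Let $e^{(i)}(s')$ be the mean of $e$ when arm $i$ is in state $s'$ and the other arms are drawn from $y(x,a^*)$. Put
$$\Gamma_i=F(a^*)-\xi_ia_i^*-Q_{i,0}(x_i,a_i^*;\hat\lambda)-P_i(x_i,a_i^*,\cdot)e^{(i)}.$$
We claim that
$$K_i(s,b)=\Gamma_i+Q_{i,0}(s,b;\hat\lambda)+P_i(s,b,\cdot)e^{(i)}+\mathrm{err},\qquad\mathbb E|\mathrm{err}|\le\tau:=\frac{C\log(2+N\iota(e))}N.\tag{12}$$

Expand as in (2), using in Lemma 3 the pair that puts arm $i$ at $(s,b)$ and reverses every other action. Call its coefficients $d_W'$. Then $\mathrm{err}$ is the maximum of
$$-\sum_{j\in J}z_j+\mathrm{rem}+\sum_{W\subseteq J\cup\{i\},\,|W|\ge2}d_W'\tag{13}$$
over the sets $J$ of other arms whose reversal meets the budget. Here
$$-C(|J|+1)^2/N\le\mathrm{rem}\le C(|J|+1)/N,$$
and the last sum has absolute value at most $2\iota(e)(|J|+1)$.

One feasible choice of $J$ is either empty or a single arm attaining $z_{\min}$. Hence
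$$-z_{\min}^+-C\bar u\le\mathrm{err}\le C\bar u+\sum_j(C\bar u-z_j)^+.$$
Discard the rare event of Lemma 4(c). Then $|\mathrm{err}|\le C\log^6N/N$. The maximizing set in (13) satisfies $\sum_Jz_j\le\ell(|J|+1)$, so it lies in $M^*$. The same holds for the set attaining $G$ and for the arms attaining $z_{\min}$.

Let
$$\Lambda=\sum_{W\subseteq M^*,\,|W|\ge2}|d_W|+\sum_{W\subseteq M^*\cup\{i\},\,|W|\ge2}|d_W'|.$$
Lemmas 3 and 4(b) give $\mathbb E\Lambda\le CN^{-1.3}\log^4N$. So $\mathbb P(\Lambda>1/N)\le N^{-0.2}$, and this event contributes $O(1/N)$ to $\mathbb E|\mathrm{err}|$.

When $\Lambda\le1/N$, the nonlinear sums in (2) and (13) are at most $1/N$ for all the sets just mentioned. The preceding bounds then sharpen to
$$-C/N\le z_{\min}\le G+C/N,\qquad|\mathrm{err}|\le G+\tfrac CN\big(1+|M(C/N)|\big).$$
By (4) and Jensen's inequality,
$$\mathbb E\big[|M(C/N)|;\,z_{\min}\ge-C/N\big]\le\log(1+CN\bar u).$$
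Together with Lemma 4(a), this proves (12).

**Step 2: The prices are nearly unbiased.** Arm $j$ is active exactly when $K_j(x_j,1)+\xi_j>K_j(x_j,0)$. Integrating over $\xi_j$ and applying (12) gives
$$\mathbb Ea_j^*=\mathbb E\psi'\big(K_j(x_j,1)-K_j(x_j,0)\big)=\mathbb E\psi'(\Delta_j(\hat\lambda))+O\big(\tau+\mathbb E|d_j(a^*)|\big).$$
Put $\chi_j=\psi'(\Delta_j(\hat\lambda))-a_j^*$. Lemma 3 then gives
$$\sum_j|\mathbb E\chi_j|\le C\big(N\tau+\sqrt N\beta(e)\big).$$

Since $\nabla D^{a^*}(\hat\lambda)=0$,
$$\nabla D_{n+1}(\hat\lambda;x)=\sum_j\chi_j\nabla\Delta_j(\hat\lambda)=\sum_j\chi_j\nabla\Delta_j(\lambda)+\Big[\sum_j\chi_j\nabla^2\Delta_j(\lambda)\Big]\delta+O(N\|\delta\|^2).$$
The Frobenius norm of the matrix in brackets is at most
$$\Big\|\sum_j(\mathbb Ea_j^\circ-a_j^\circ)\nabla^2\Delta_j(\lambda)\Big\|_F+CN\|\delta\|+Ck.$$
By independence and Lemma 5, its second moment is $O(N)$. So the last two terms in the expansion have expected norm $O(1)$. Lemma 1(c) now gives
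$$\|\mathbb E\delta\|\le C\big(\tau+\beta(e)/\sqrt N\big).\tag{14}$$

**Step 3: Contraction.** Let $\Psi(u,v)=u+\psi(v-u)$. This function is nondecreasing in both arguments and commutes with adding a common constant. Integrating over $\xi_i$ gives
$$\mathcal Bh(x^s)=\mathbb E\,\Psi\big(K_i(s,0),K_i(s,1)\big).$$
By Assumption 2, the numbers $P_i(s,b,\cdot)e^{(i)}$, over all $(s,b)$, lie in an interval of length $\rho\,\iota(e)$. Substitute (12) at $s$ and at $x_i$. The term $\Gamma_i$ cancels, leaving
$$\Big|\mathcal Bh(x^s)-\mathcal Bh(x)-\mathbb E\big[V_{i,0}(s;\hat\lambda)-V_{i,0}(x_i;\hat\lambda)\big]\Big|\le\rho\,\iota(e)+C\tau.$$

By Lemma 1(a), replacing $\hat\lambda$ by $\lambda$ costs $C(\|\mathbb E\delta\|+\mathbb E\|\delta\|^2)$. By Lemma 1(d), the resulting difference equals $H_{n+1}(x^s)-H_{n+1}(x)+O(1/N)$. Using (14), the total error is at most
$$\rho\,\iota(e)+C\tau+C\beta(e)/\sqrt N.$$
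Since the logarithm is sublinear, $C\tau\le(p/2)\iota(e)+C'/N$ for a constant $C'$. ∎

### 5.9 Proof of Lemma 7

**Prices stay near the initial plan.** Let $\lambda=\lambda^n(x)$, and let $\theta_t$ be the threshold of $A_t$. Define
$$\lambda^{(t)}=\lambda^{n-t}(X_t),\qquad\hat\lambda^{(t)}=\big(\theta_t,\lambda^{n-t-1}(y(X_t,A_t))\big),$$
both indexed by the absolute times $u=t,\dots,n-1$.

By Lemmas 5 and 2, the revisions $\hat\lambda_u^{(t)}-\lambda_u^{(t)}$ and, for $u>t$, $\lambda_u^{(t+1)}-\hat\lambda_u^{(t)}$ have $L^2$ norm at most $C\gamma^{t-u}/\sqrt N$. Summing them gives $\|\hat\lambda_u^{(t)}-\lambda_u\|_{L^2}\le C/\sqrt N$. Hence
$$\zeta_t:=N^{-1/2}+C\sum_{u\ge t}\rho^{u-t}|\hat\lambda_u^{(t)}-\lambda_u|\quad\text{satisfies}\quad\mathbb E\zeta_t^2\le C/N.$$
By consistency and Lemma 1(a), arm $j$ can deviate from the plan's rule at time $t$ only if
$$|\Delta_{j,t}(X_t(j);\lambda)+\xi_t(j)|\le\zeta_t.\tag{15}$$

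**(a)** Run the plan $(Y_t,A_t^\circ)$ from $x$ with the same shocks. At each transition, every arm *renews* independently with probability $p$, in which case both copies move to the same sample from $\nu_j$. Otherwise the copies use their residual kernels, and they move together if their states and actions agree.

Let $m_t(j)=|\Delta_{j,t}(Y_t(j);\lambda)+\xi_t(j)|$. By (10) and (15), the expected number of new disagreements per step is at most $CN\,\mathbb E\zeta_t+o(1)=O(\sqrt N)$. Each disagreement is removed with probability at least $p$ per step. So the expected Hamming distance between $X_t$ and $Y_t$ is $O(\sqrt N)$, which proves (a).

**(b)** For a large constant $C'$, Markov's inequality shows that
$$\Omega=\{\zeta_t\le C'(L-t)^2/\sqrt N\text{ for all }t<L\}$$
has probability at least $3/4$.

Let $\mathcal F$ record the plan's states, actions and renewals up to time $L-1$. Given $\mathcal F$, the variables $m_t(j)$ are independent and satisfy $\mathbb P(m_t(j)\le v\mid\mathcal F)\le v/\sigma$. Let $t_j\le L-1$ be the last time at which arm $j$ has just renewed, with $t_j=0$ if there is none. Define
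$$\mathcal M=\{j:m_t(j)\le C'(L-t)^2/\sqrt N\text{ for some }t\in[t_j,L-1]\}.$$
On $\Omega$, the two systems have the same states and actions outside $\mathcal M$ at time $L-1$.

Given $\mathcal F$, the arms belong to $\mathcal M$ independently, with probabilities $p_j\le C(L-t_j)^3/\sqrt N$. Since $L-t_j$ has geometric tails, the event $\Omega'=\{\sum_jp_j^2\le C\}\in\mathcal F$ has probability at least $3/4$.

Let $\mu=\mu_L^{n,x}$ and $p'=p^2/2$. Assumption 2 gives $P_j\ge p^2\mu_j$. We can therefore write
$$P_j=(1-p')\tilde P_j+p'\mu_j,$$
where the rows of $\tilde P_j$ have bounded likelihood ratios. Perform the last transition in two stages. First draw $\tilde X$ using the kernels $\tilde P_j$. Then apply the operator $\mathcal N$ that resamples each coordinate from $\mu_j$ independently with probability $p'$.

Let $\tilde\mu$ be the conditional law, given $\mathcal F$, of the plan after the first stage. Its average is $\mu$. Let $\varphi$ be the density of $\mathbb P(\tilde X\in\cdot\,,\Omega\mid\mathcal F)$ with respect to $\tilde\mu$.

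Expand $\int\varphi^2d\tilde\mu$ using two conditionally independent copies of the system, with sets $\mathcal M$ and $\mathcal M'$. Each coordinate contributes a factor $1$ unless it lies in both sets, in which case it contributes at most $C$. Thus
$$\int\varphi^2d\tilde\mu\le\mathbb E\big[C^{|\mathcal M\cap\mathcal M'|}\mid\mathcal F\big]\le\exp\Big(C\sum_jp_j^2\Big).$$
Let $f$ be the density of $\mathbb P(\tilde X\in\cdot\,,\Omega\cap\Omega')$ with respect to $\mu$. Then $\mu f\ge1/2$, and Cauchy–Schwarz gives $\mu f^2\le C$. By the Paley–Zygmund inequality, $\mu(f\ge1/4)\ge c$.

We now use reverse hypercontractivity [14, Corollary 1.11]. On any finite product probability space, it gives $\|\mathcal Nf\|_{q}\ge\|f\|_{q'}$ for positive $f$, whenever $q<q'<1$ and $1-p'\le(1-q')/(1-q)$. It extends to nonnegative $f$ by taking limits.

Taking $q'=-q=p'/2$ gives $\mu\big((\mathcal Nf)^{-p'/2}\big)\le C$. Hence $\mathcal Nf\ge c$ on a set of $\mu$-measure at least $0.9$. The law of $X_L$ dominates $(\mathcal Nf)\mu$, so it dominates $c\mu$ on that set.

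For two initial states, the corresponding measures $\mu$ are within $CN\gamma^{-L}\le0.1$ in total variation, by Lemma 1(d). The two laws of $X_L$ therefore overlap by at least $0.7c$. ∎

## 6 Proof of the relaxation gap (Theorem 3)

We first show that
$$|H_n(x)-nNR^{\rm rel}|\le CN.\tag{16}$$
Let $\lambda^\circ$ attain the minimum defining $R^{\rm rel}$. Using this price at all times gives the upper bound, because $V_{i,0}=ng_i(\lambda^\circ)+O(1)$.

For the lower bound, note that minus the stationary activation probability is a subgradient of $g_i$, and that it is continuous in the price. So $g_i$ is differentiable, and the stationary plans at $\lambda^\circ$ use exactly $B$ activations in expectation. Let $y^\circ$ be their stationary law. Following these plans shows that $D_n(\lambda;y^\circ)\ge nNR^{\rm rel}$ for all $\lambda$. Since $|H_n(x)-H_n(y^\circ)|\le CN$, (16) follows.

Now put $\lambda=\lambda^n(x)$ and $m_t(j)=|\Delta_{j,t}(X_t(j);\lambda)+\xi_t(j)|$. Let $J_t$ be the set of arms that deviate from the plan's rule at time $t$ under the optimal $n$-step policy. Telescoping the single-arm recursions gives
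$$H_n(x)-h_n(x)=\sum_{t<n}\mathbb E\sum_{j\in J_t}m_t(j).$$

By Theorem 2 and (3), inequality (15) applies. With (10), each summand is at most $CN\,\mathbb E\zeta_t^2+o(1)\le C$.

Conversely, given $X_t$, the plan's rule activates the arms independently with probabilities in $[c,1-c]$. By the Berry–Esseen theorem, for any fixed $C'$ its total differs from $B$ by at least $C'\sqrt N$ with probability bounded below. In that case $|J_t|\ge C'\sqrt N$. For large $C'$, (10) then shows that each summand is at least $c$.

Dividing by $nN$, letting $n\to\infty$ and using (16) proves the theorem. ∎

## 7 Conclusion

With any fixed amount of independent noise, heterogeneous restless bandits can be solved to accuracy $\varepsilon$ in time polynomial in the instance size and $1/\varepsilon$. This holds even though the relaxation is accurate only to order $1/N$. Two questions remain open: whether the exponent in the running time can be made independent of the noise level, and whether perturbing the rewards once, rather than at every step, is enough.

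## References

[1] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

[2] D. Bertsekas, J. Tsitsiklis and C. Wu. Rollout algorithms for combinatorial optimization. *J. Heuristics*, 1997.

[3] D. Brown and J. Zhang. Fluid policies, reoptimization, and performance guarantees in dynamic resource allocation. *Oper. Res.*, 2023.

[4] J. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.

[5] A. Farahmand. Action-gap phenomenon in reinforcement learning. *NeurIPS*, 2011.

[6] N. Gast, B. Gaujal and C. Yan. Exponential convergence rate for the asymptotic optimality of Whittle index policy. arXiv:2012.09064.

[7] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

[8] Y. Hong, Q. Xie, Y. Chen and W. Wang. Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.

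[9] Y. Hong, X. Zhang, Q. Xie, Y. Chen and W. Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.

[10] R. Horn and C. Johnson. *Matrix Analysis*. Cambridge University Press, 2013.

[11] E. Lubetzky and A. Sly. Information percolation and cutoff for the stochastic Ising model. *J. Amer. Math. Soc.*, 2016.

[12] M. Mézard, G. Parisi and M. Virasoro. *Spin Glass Theory and Beyond*. World Scientific, 1987.

[13] J. Miller and Y. Peres. Uniformity of the uncovered set of random walk and cutoff for lamplighter chains. *Ann. Probab.*, 2012.

[14] E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 2013. arXiv:1108.1210.

[15] D. Narasimha and N. Gast. Model predictive control is almost optimal for heterogeneous restless multi-armed bandits. arXiv:2511.08097.

[16] C. Papadimitriou and J. Tsitsiklis. The complexity of optimal queuing network control. *Math. Oper. Res.*, 1999.

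[17] M. Puterman and S. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Math. Oper. Res.*, 1979.

[18] J. Rust. Optimal replacement of GMC bus engines. *Econometrica*, 1987.

[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] M. Puterman. *Markov Decision Processes*. Wiley, 2005.

[21] P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 1988.

[22] C. Yan, W. Wang and L. Ying. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

[23] X. Yan, P. Diaconis, P. Rusmevichientong and B. Van Roy. Solitaire: man versus machine. *NeurIPS*, 2004.

[24] J. Zhang. Leveraging nondegeneracy in dynamic resource allocation. Working paper, 2024.

[25] X. Zhang, Y. Hong and W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072.

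## Appendix A: Proofs of Lemmas 1–3

### A.1 Proof of Lemma 1

We drop the arm index where possible. Write $P^0,P^1$ for the passive and active kernels, $\phi_t=\psi'(\Delta_t)$ for the plan's activation probabilities, and $P^{\phi_t}$ for its kernel. By Assumption 2, every such kernel contracts spans, and $\ell^1$ distances between distributions, by the factor $\rho$ (see [20] for background).

**(a)** The recursion gives $\operatorname{sp}(V_t)\le2+\rho\operatorname{sp}(V_{t+1})$, which proves the first two claims.

Differentiating gives $\partial V_t=P^{\phi_t}\partial V_{t+1}+b_t$, and $\partial V_t=0$ for $t>t_1$. For $k=1$, we have $b_t=-\phi_t\mathbf 1\{t=t_1\}$.

For $k\ge2$, $b_t$ is a sum over the partitions of the $k$ derivatives into at least two blocks. Each term is a bounded derivative of $\psi$ times the product of the block derivatives of $\Delta_t$. Induction on $k$ gives
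$$\|b_t\|_\infty\le C\rho^{t_k-t}\rho^{t_1-t}\qquad(t\le t_1).$$
The claims now follow from
$$\operatorname{sp}(\partial V_t)\le2\sum_{u=t}^{t_1}\rho^{u-t}\|b_u\|_\infty,\qquad\|\partial V_t\|_\infty\le\sum_{u=t}^{t_1}\|b_u\|_\infty,$$
together with $\partial\Delta_t=-\partial\lambda_t+(P^1-P^0)\partial V_{t+1}$.

**(b)** Let dots denote derivatives in a direction $\delta$. Then
$$\ddot V_t=P^{\phi_t}\ddot V_{t+1}+\psi''(\Delta_t)\dot\Delta_t^2,$$
which proves convexity. Since $\Delta_t=-\lambda_t+O(1)$, the derivative $\partial_tD_n$ has the sign of $\lambda_t$ whenever $|\lambda_t|\ge C$. So the minimum is attained inside a fixed cube. On that cube, $\psi''(\Delta_t)\ge c$.

Let $\kappa_t^2$ be the mean of $\dot\Delta_t^2$ under the arm's law at time $t$. This law dominates $p\nu$ for $t\ge1$. We also have
$$\dot V_t=P^0\dot V_{t+1}+\phi_t\dot\Delta_t,\qquad\delta_t=-\dot\Delta_t+(P^1-P^0)\dot V_{t+1}.$$
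Assumption 2 gives $|(P^1-P^0)(P^0)^jf|\le C\rho^j\nu|f|$. Therefore
$$|\delta_t|\le\kappa_t+C\sum_{u>t}\rho^{u-t}\kappa_u,$$
and so $\|\delta\|\le C\|\kappa\|$. Summing over the arms gives $\nabla^2D_n\succeq cNI$ on the cube. By (a), the entries of $\nabla^2D_n$ are at most $CN\rho^{|t-u|}$ in absolute value. In particular, its condition number is bounded.

Write $\nabla D_n(\lambda';y)=\bar H(\lambda'-\lambda^n(y))$, where $\bar H$ is the Hessian averaged along the segment. Let $E=\operatorname{diag}(\gamma^t)$. The spectral norm is bounded by the larger of the maximum absolute row and column sums [10], so
$$\|E\bar HE^{-1}-\bar H\|\le CN\sum_{j\ge0}\rho^j(\gamma^j-1).$$
For $\gamma$ close to $1$, this is at most $cN/2$. Hence $\|E\bar Hv\|\ge(cN/2)\|Ev\|$ for all $v$, which proves (b). The same argument works with the weights $\gamma^{-t}$.

**(c)** Put $\lambda=\lambda^n(y)$. The third-derivative bounds in (a) hold for all prices, so
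$$\nabla D_n(\lambda+\delta;y)=\nabla^2D_n(\lambda;y)\delta+O(N\|\delta\|^2).$$
Take expectations and invert the Hessian.

**(d)** By (a), $\|\nabla D_n(\lambda^n(y);y')\|_\gamma\le Ck$. Part (b) gives the price bound.

The upper bound on $H_n(y')$ comes from evaluating $D_n(\cdot;y')$ at $\lambda^n(y)$. The lower bound follows from convexity and the price bound.

Each arm's activation probabilities at time $t$ change by at most $Ck\gamma^{-t}/N$. So the total $\ell^1$ distance $v_t$ between the marginals satisfies $v_0\le2k$ and $v_{t+1}\le\rho v_t+Ck\gamma^{-t}$. Since $\gamma\rho<1$, we get $v_t\le Ck\gamma^{-t}$.

**(e)** Let $\lambda'$ consist of the first $L$ entries of $\lambda^n(y)$. The recursions at $\lambda^n(y)$ and $\lambda'$ differ only by a terminal function at time $L$, whose span is bounded. Their advantages, state laws and values modulo constants therefore differ by $O(\rho^{L-t})$ at time $t$.

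Thus $|\partial_tD_L(\lambda';y)|\le CN\rho^{L-t}$. Part (b) with the weights $\gamma^{-t}$ gives $|\lambda_t'-\lambda_t^L(y)|\le C\gamma^{t-L}$. By (a), the span in question is at most
$$C\rho^L+C\sum_t\rho^t\gamma^{t-L}\le C\gamma^{-L}\le C/N^2.\qquad∎$$

### A.2 Proof of Lemma 2

The vector $\nabla D_n(\lambda^n(y);X)$ is a sum of $N$ independent centered vectors of bounded $\gamma$-norm. Lemma 1(b) therefore gives the first claim.

Since $\nabla D_n(\lambda^n(X);X)=0$,
$$\nabla D_n(\lambda^n(X);y)=\sum_j(y_j-X_j)\nabla V_{j,0}(\lambda^n(X)),$$
where $X_j$ is read as a point mass. In the $j$th term, replace arm $j$'s state inside $\lambda^n(X)$ by a fixed state. By Lemma 1(a,d), this changes the term by $O(1/N)$, and the new term has mean zero. Lemma 1(c) gives $\|\mathbb E\lambda^n(X)-\lambda^n(y)\|\le C/N$.

Now change one marginal from $y_j$ to $y_j'$. By Lemma 1(d) and a Taylor expansion, $\mathbb EH_n(X)$ changes by
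$$\mathbb E\big[(y_j'-y_j)V_{j,0}(\lambda^n(X))\big]+O(1/N)=(y_j'-y_j)V_{j,0}(\lambda^n(y))+O(1/N).$$
The value $H_n(y)$ changes by the same amount up to $O(1/N)$. Hence $\mathbb EH_n(X)-H_n(y)$ changes by $O(k/N)$ when $k$ marginals change. Combining this with Lemma 1(d) proves the second claim. ∎

### A.3 Proof of Lemma 3

We use the standard orthogonal decomposition on a product space [19]. Let $y=y(x,a)$, $y'=y(x',a')$ and $\chi_j=y_j'/y_j-1$. For $X\sim y$, put
$$d_W=\mathbb E\Big[f(X)\prod_{j\in W}\chi_j(X_j)\Big].$$
Expanding $\prod_{j\in J}(1+\chi_j)$ proves the representation.

The products are orthogonal, and $\mathbb E\chi_j^2\le p^{-2}$. Bessel's inequality and Cauchy–Schwarz give, for $k\ge1$,
$$\sum_{|W|=k}|d_W|\le(\sqrt N/p)^k\beta(f).$$
Applying the same argument to $f$ minus its average over arm $i$ gives
$$\sum_{|W|=k+1,\ i\in W}|d_W|\le p^{-1}(\sqrt N/p)^k\iota(f).$$
Multiply these bounds by $(CN^{-0.9})^k$ and sum over $k$. The nonempty sets contribute $O(N^{-0.4}\beta(f))$, which is the first expectation bound.

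For the second, the sets with $|W|\ge2$ that avoid $i$ contribute $O(N^{-0.8}\beta(f))=O(N^{-0.3}\iota(f))$. Those that contain $i$ contribute $O(N^{-0.4}\iota(f))$. ∎
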